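# A WINNOW PROOF THAT 2-HOMOGENEOUS OUTER LAYERS SELECT FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *The ubiquity of 2-homogeneity, how its implicit bias selects features, and other stories* shows that gradient flow reaches and keeps a large margin when a network ends in a product of two linear layers and its inner features have controlled gradients. This note gives a short proof. While the margin is below a target $\rho$, the outer weights grow at exponential rate at most $\rho$, whereas features of margin $\gamma$ force a rate close to $\gamma$. Comparing the two rates replaces the mirror descent regret bounds and the division into training phases. The argument also shortens the time needed for a constant fraction of the margin and, for shallow normalized ReLU networks, makes the width independent of training time. Some hypotheses of the original theorem are insufficient as printed, and each correction made here comes with a counterexample.

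## 1 INTRODUCTION

Margins give a way to measure whether training selects features. A kernel method competes with the best predictor in the class $\mathcal F_2$ of Bach (2017). A method that concentrates its weight on rare good features can compete with the larger class $\mathcal F_1$, which may need far fewer samples (Wei et al., 2019). Chizat & Bach (2020) obtained $\mathcal F_1$ margins at infinite width under convergence assumptions, and at finite width with frozen neuron directions. Telgarsky (2022) also obtained them with frozen directions.

The paper named in the abstract, cited below as [U2H], trains every layer of a finite network. Its proof rewrites the outer dynamics as a mirror flow, strengthens a regret bound through estimates on an unnormalized Kullback–Leibler divergence, and converts small loss into margin. A second, time-rescaled regret bound handles large weights. The bounds on the weights and on the motion of the features depend on each other.

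The contributions of this note are as follows.

1. **One argument for both margin bounds.** Section 3 proves the main theorem of [U2H] (its Theorem 1.1, formally Theorems 3.1 and 3.6). The new step is a Grönwall bound on the outer weights that holds as long as the margin is small. It assumes nothing about the features, so their motion can be bounded afterwards.

2. **The shallow case.** Section 4 derives the margin and test error guarantees of [U2H, Theorems 1.2 and 4.1], with one width serving all later times.

The other ideas have earlier sources. Playing an upper growth bound against a lower one is the Perceptron argument (Novikoff, 1962), and the lower bound here uses the logarithmic potential of Winnow (Littlestone, 1988; 1989). Amid & Warmuth (2020) connect Winnow to gradient descent on squared parameters. Telgarsky (2022) uses related potentials for networks, and treats accumulated loss derivatives as a mistake count. The monotonicity proof in Section 3.4 condenses the argument of Lyu & Li (2019), in the form given by Tsilivis et al. (2026) and [U2H].

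## 1.1 MAIN RESULT TEASER

**Abstract architectures.** Let $h(x;w)=\langle a\odot b,F(x;V)\rangle$, with all of $w=(a,b,V)$ trained by gradient flow on the logistic loss.

**Theorem 1.1** (Informal; see Corollary 3.2 and Theorem 3.5)**.**

1. *If a mixture of the initial features has margin $\gamma$ and the inner gradients are small enough, then the normalized margin is at least $\gamma/32$ after an explicit time.*
2. *If a network is homogeneous in some of its parameters and its loss falls below $\ell(0)/n$, then its normalized smooth margin never again decreases, and its loss tends to zero.*

For the first part, measure time by the accumulated loss derivative $\tau$, and let $U=\|a\odot b\|_1$. As long as the smooth margin is below $\rho U$, the proof shows
$$e^{7\gamma\tau/8-K}\ \le\ U\ \le\ \Big(1+\frac{\ln 2n}{\rho}\Big)e^{\rho\tau},$$
where $K$ measures how rare the good features are. If $\rho<7\gamma/8$, these bounds soon conflict.

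**Shallow normalized ReLU networks.** Here the hypotheses hold at random initialization.

**Theorem 1.2** (Informal; see Theorem 4.1)**.** *Suppose the data distribution has $\mathcal F_1$ margin $\gamma$. For sufficiently large width, with high probability, at all sufficiently large times the margin is at least $\gamma/32$ and the test error is $\widetilde{\mathcal O}(1/(n\gamma^2))$.*

## 2 PRELIMINARIES

**Loss.** Given examples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, set
$$f_i=y_ih(x_i;w),\qquad \ell(r)=\ln(1+e^{-r}),\qquad \mathcal L=\frac1n\sum_i\ell(f_i).$$
The *smooth margin* is $\psi=\ell^{-1}(n\mathcal L)$, which is positive exactly when $\mathcal L<\ell(0)/n$. Also set
$$q_i=\frac{-\ell'(f_i)}n=\frac1{n(1+e^{f_i})},\qquad G=\sum_iq_i,\qquad M=\sum_iq_if_i,\qquad Q=\frac1{n(1+e^\psi)}.$$

**Architecture.** Except in Section 3.4, $h(x;w)=\sum_{j=1}^m a_jb_jF_j(x;V)$ and $a_j(0),b_j(0)\in\{\pm1/\sqrt m\}$. As in the proofs of [U2H], the initial signs are absorbed into the features:
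$$\beta_j=\operatorname{sgn}(a_j(0)b_j(0)),\qquad z_{ij}=y_i\beta_jF_j(x_i;V),\qquad u_j=|a_jb_j|,\qquad U=\sum_ju_j .$$
Thus $U(0)=1$. The quantity to be bounded is
$$\operatorname{margin}(s)=\frac{\min_if_i(s)}{\|a(s)\|^2+\|b(s)\|^2}.$$

**Gradient flow.** The flow is $\dot w=-\nabla\mathcal L=\sum_iq_i\nabla f_i$, so
$$Q\dot\psi=-\dot{\mathcal L}=\|\dot w\|^2.\tag{1}$$
The conventions for nonsmooth networks are those of [U2H]. Networks are locally Lipschitz and definable, $\nabla$ denotes a Clarke subgradient, and differential relations hold at almost every time. For such functions the chain rule along an absolutely continuous curve holds almost everywhere, for every choice of subgradient (Davis et al., 2020). Suprema involving gradients range over all subgradients.

## 3 ABSTRACT, ARCHITECTURE-INDEPENDENT ANALYSIS

This section states and proves Theorem 1.1. Only the substitution of constants and the counterexamples are deferred to Appendix A.

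### 3.1 RESTATEMENT OF THEOREM 1.1

Fix a time $t$ and a probability vector $\bar p$ with $\min_i\langle\bar p,z_i(0)\rangle\ge\gamma>0$. Define
$$C_1=\sup_{s<t}\ \sup_{i,r,j}\big|\langle\nabla_Vz_{ij}(s),\nabla_Vz_{rj}(s)\rangle\big|,\qquad C_2=\sup_{s<t}\ \sup_{i,r,j\ne k}\big|\langle\nabla_Vz_{ij}(s),\nabla_Vz_{rk}(s)\rangle\big|,$$
$$\kappa=C_1\|\bar p\|_\infty+C_2,\qquad K=\mathrm{KL}(\bar p,u(0))=\sum_j\bar p_j\ln\frac{\bar p_j}{u_j(0)}.$$

**Theorem 3.1.** *Let $\rho,T>0$ and $H=(\rho+\ln2n)e^{\rho T}$. Suppose*
$$\text{(a)}\ \ K+\ln\frac H\rho\le\frac78\gamma T,\qquad\text{(b)}\ \ \kappa\le\frac{\gamma\rho^2}{4H},\qquad\text{(c)}\ \ t\ge\frac{Te^H}2 .$$
*Then $\operatorname{margin}(s)\ge\rho/2$ for every $s\ge t$.*

Two choices of $(\rho,T)$ give the two margins of [U2H].

**Corollary 3.2** (Part 1 of Theorem 1.1)**.** *Suppose $\gamma\le1$.*

1. *Let $R\ge0$ satisfy $1+R\ge K+\ln(\ln(t)/\gamma)$. If*
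$$t\ge\frac{26n^3(1+R)}\gamma\qquad\text{and}\qquad\kappa\le\frac{\gamma^3}{16(1+R)^2\ln t},$$
*then $\operatorname{margin}(s)\ge\dfrac\gamma{4(1+R)}$ for all $s\ge t$.*

2. *Let $J=e^K\big(1+16\ln(2n)/\gamma\big)$. If*
$$\ln t\ge J^{8/7}\qquad\text{and}\qquad\kappa\le\frac{\gamma^2}{64\ln t},$$
*then $\operatorname{margin}(s)\ge\gamma/32$ for all $s\ge t$.*

**Relation to the printed statement.** Put $\Delta=(8R+2)\ln(tn)+32$. Theorem 3.1 of [U2H] takes $R=K$ and assumes
$$C_1\|\bar p\|_\infty\le\frac{\gamma^3}{4\Delta^2},\qquad C_2\le\frac\gamma{4\Delta^2}.\tag{2}$$
It claims margin $\gamma/(4(1+R))$ when $t\ge(20R/\gamma)^4$, and margin $\gamma/32$ when also $t\ge e+\exp\exp(4nR/\gamma)$. Its proof takes the features to be bounded by one, so $\gamma\le1$.

The $\gamma/32$ claim follows from part 2 under these printed hypotheses whenever $K\ge(\gamma/n)\ln(en/\gamma)$, and in particular whenever $K\ge1$. It can fail when $K\le\gamma/(4n)$. Part 2 gives a valid threshold for every $K$, and removes $n/\gamma$ from the double exponential.

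The other claim is false as printed. Part 1 proves it with three corrections, all of which the argument in [U2H] also needs:

- $R$ is the quantity of [U2H, Lemma 3.4], namely $R=K+\ln B-1+1/B$ with $B=\ln(tn)/\gamma$.
- The bound on $C_2$ scales as $\gamma^3$, as it does in the appendix of [U2H].
- The time threshold grows with $n$. The appeal to Lemma A.1(4) in [U2H] itself requires $t\gtrsim n^3R^2B^2$.

Appendix A.1 checks these implications. Appendix A.2 shows that none of the three corrections can be omitted from a polynomial-time statement, and that a bound on $\gamma$ is needed too.

### 3.2 REPARAMETERIZED FLOW AND THE LOGISTIC LOSS

The first lemma is the standard balancedness calculation.

**Lemma 3.3.** *At all times $u_j=a_j^2=b_j^2>0$ and $f_i=\langle u,z_i\rangle$. Moreover,*
$$\frac{\mathrm d}{\mathrm ds}\ln u_j=2\sum_iq_iz_{ij},\qquad\dot U=2M,\qquad\dot V=\sum_{r,k}q_ru_k\nabla_Vz_{rk}.$$

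*Proof.* Let $c_j=\sum_iq_iz_{ij}$. Then $\dot a_j=c_j\beta_jb_j$ and $\beta_j\dot b_j=c_ja_j$. The difference $a_j-\beta_jb_j$ solves $\dot x=-c_jx$ and starts at zero, so it stays zero. Hence $\dot a_j=c_ja_j$, so $a_j$ never vanishes, and the identities follow. ∎

The second lemma contains everything needed about the loss. Its middle inequality is known; see Ji & Telgarsky (2019, Lemma 5.4).

**Lemma 3.4.** *For any network, $\ \psi\le\min_if_i$, $\ Q\le G$, and $\ M\le G\ln(1/G)$.*

*Proof.* The first claim holds because $\ell$ decreases and $\ell(\psi)=\sum_i\ell(f_i)$. The second holds because $-\ell'=1-e^{-\ell}$ and $x\mapsto1-e^{-x}$ is subadditive on $[0,\infty)$. For the third, Jensen's inequality and $q_ie^{f_i}\le1/n$ give $e^{M/G}\le\sum_i(q_i/G)e^{f_i}\le1/G$. ∎

### 3.3 PROOF OF THEOREM 3.1

If $\psi\ge\rho U$ at some time in $[0,t]$, this persists by Theorem 3.5 below, since $\|a\|^2+\|b\|^2=2U$. The conclusion then follows from $\min_if_i\ge\psi$. So suppose that $\psi<\rho U$ throughout $[0,t]$, and define
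$$\tau(s)=2\int_0^sG,\qquad E=\rho U+\ln2n .$$

**1. A small margin makes the weights grow slowly.** Since $\psi<\rho U$, Lemma 3.4 gives $G\ge Q\ge e^{-E}$, and therefore
$$\dot E=2\rho M\le2\rho G\ln(1/G)\le\rho E\dot\tau .$$
Integrating,
$$\rho U<E\le E(0)e^{\rho\tau}.\tag{3}$$
While $\tau\le T$, this gives $E\le H$ and hence $\dot\tau\ge2e^{-H}$. By (c), there is a time $s_*\le t$ with $\tau(s_*)=T$.

**2. The features stay good.** By the formula for $\dot V$,
$$\Big|\frac{\mathrm d}{\mathrm ds}\langle\bar p,z_i\rangle\Big|\le\sum_j\bar p_j\sum_rq_r\,(C_1u_j+C_2U)\le\kappa GU=\frac\kappa2U\dot\tau .$$
By (3) and (b), the total change on $[0,s_*]$ is at most
$$\frac\kappa{2\rho}\int_0^TE(0)e^{\rho\tau}\,\mathrm d\tau\le\frac{\kappa H}{2\rho^2}\le\frac\gamma8 .$$
Thus $\langle\bar p,z_i\rangle\ge7\gamma/8$ on $[0,s_*]$ for every $i$.

**3. Good features make the weights grow quickly.** On $[0,s_*]$,
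$$\frac{\mathrm d}{\mathrm ds}\sum_j\bar p_j\ln u_j=2\sum_iq_i\langle\bar p,z_i\rangle\ge\frac78\gamma\dot\tau .$$
Jensen's inequality and (a) now give
$$\ln U(s_*)\ge\sum_{j:\,\bar p_j>0}\bar p_j\ln\frac{u_j(s_*)}{\bar p_j}\ge\frac78\gamma T-K\ge\ln\frac H\rho .$$
But (3) says $\rho U(s_*)<H$, a contradiction. ∎

### 3.4 NONDECREASING MARGINS FOR PARTIALLY-HOMOGENEOUS MODELS

Now let $w=(\hat w,\theta)$, and let $h$ be any network that is $L$-homogeneous in $\hat w$ for some $L>0$. This means $h(x;c\hat w,\theta)=c^Lh(x;\hat w,\theta)$ for $c\ge0$.

**Theorem 3.5** (Part 2 of Theorem 1.1)**.** *Suppose $\mathcal L(w(s_0))<\ell(0)/n$. Then from time $s_0$ onward,*
$$\frac{\mathrm d}{\mathrm ds}\frac\psi{\|\hat w\|^L}\ge0,\qquad\frac{\mathrm d}{\mathrm ds}\|\hat w\|>0,\qquad\text{and}\qquad\mathcal L\to0 .$$
*If also $C:=\sup_i\sup_\theta\sup_{\|\hat w\|\le1}\|\nabla_{\hat w}h(x_i;\hat w,\theta)\|<\infty$, then $\|\hat w\|\to\infty$.*

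*Proof.* By (1), $\psi$ is nondecreasing, so it stays positive. Hence $r=\|\hat w\|$ is positive too. Euler's identity $\langle\hat w,\nabla_{\hat w}f_i\rangle=Lf_i$, which passes to Clarke subgradients by limits and convex combinations, combines with Lemma 3.4 to give
$$r\dot r=LM\ge LG\psi\ge LQ\psi>0.\tag{4}$$
By (1) and (4),
$$Q\dot\psi=\|\dot w\|^2\ge\dot r^2\ge LQ\psi\,\frac{\dot r}r .$$
So $\dot\psi/\psi\ge L\dot r/r$, which says that $\psi/r^L$ is nondecreasing.

If $\psi$ were bounded, $Q\psi$ would be bounded away from zero, and (4) would force $r\to\infty$. This contradicts the monotonicity of the positive quantity $\psi/r^L$. Thus $\psi\to\infty$, that is, $\mathcal L\to0$. Finally, if $C<\infty$, homogeneity and Euler's identity give $\psi\le f_1\le Cr^L/L$, so $r\to\infty$. ∎

For the product architecture, take $\hat w=(a,b)$ and $L=2$. Then $\psi/U$ is nondecreasing and $\|a\|^2=\|b\|^2=U$ has positive derivative, and $C$ is finite when $F$ is bounded. This gives all of [U2H, Theorem 3.6].

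## 4 SHALLOW ReLU NETWORKS

Let $F_j(x;V)=\sigma(\langle v_j/\|v_j\|,x\rangle)$, where $\sigma$ is the ReLU and $\|x\|\le1$. Initially the $v_j$ are uniform on the unit sphere $S^{d-1}$ and the signs of $a_j,b_j$ are uniform, all independently. The $\mathcal F_1$ margin of a distribution $\mathcal D$ is
$$\gamma=\sup_\nu\ \inf_{(x,y)\in\operatorname{supp}\mathcal D}\ y\int\beta\,\sigma(\langle v,x\rangle)\,\mathrm d\nu(\beta,v),$$
where $\nu$ ranges over probability measures on $\{\pm1\}\times S^{d-1}$.

**Theorem 4.1.** *Suppose $\gamma>0$, and let $0<\rho\le\gamma/16$ and $0<\delta<1$. Define*
$$D=4\Big(\frac8\gamma\Big)^{d-1},\qquad T=\frac8{3\gamma}\ln\Big(2D\Big(1+\frac{\ln2n}\rho\Big)\Big),\qquad H=(\rho+\ln2n)e^{\rho T},$$
$$t_0=\frac{Te^H}2,\qquad m_0=16D\max\Big\{\ln\frac D\delta,\ \frac H{\gamma\rho^2}\Big\}.$$
*If $m\ge m_0$, then with probability at least $1-\delta$ over the initialization and $n$ independent examples, every $t\ge t_0$ satisfies*
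$$\operatorname{margin}(t)\ge\frac\rho2,\qquad\Pr\big[yh(x;w(t))\le0\big]=\mathcal O\Big(\frac{\ln^3(2n)}{n\rho^2}+\frac{\ln(2/\delta)}n\Big).$$

The proof, in Appendix B, spreads an optimal $\nu$ over nearby random neurons and applies Theorem 3.1 with $C_1\le1$ and $C_2=0$.

Taking $\rho=\gamma/16$ gives Theorem 1.2. Taking $\rho=\gamma/(16d\ln(1/\gamma))$ gives the earlier-time margin $\gamma/(32d\ln(1/\gamma))$ and test error $\widetilde{\mathcal O}(d^2/(n\gamma^2))$ of [U2H, Theorem 4.1]. This second choice assumes $d\ge2$ and $\gamma\le1/2$, the latter being automatic when both labels occur. Appendix B checks that the width printed there suffices, and that the time threshold must again depend on $n$.

**Example 4.1** (Support-only parity). Let $x$ have any distribution on $\{\pm1/\sqrt d\}^d$, and let $y$ be the parity of $k$ fixed coordinates, with $k$ even. Then $\gamma\ge1/(k\sqrt{8d})$; see Appendix B, and Telgarsky (2022) for $k=2$. The test error is therefore $\widetilde{\mathcal O}(dk^2/n)$, the rate that [U2H] compares with known kernel lower bounds. Evenness is needed because a ReLU without bias is an even function plus a linear one. On the full cube it is uncorrelated with every odd parity of degree at least three.

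## REFERENCES

[U2H] *The ubiquity of 2-homogeneity, how its implicit bias selects features, and other stories.* Manuscript.

E. Amid and M. Warmuth. Winnowing with gradient descent. *COLT*, 2020.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.

Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. Preprint, 2019; *ALT*, 2021.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

N. Littlestone. *Mistake bounds and logarithmic linear-threshold learning algorithms.* PhD thesis, UC Santa Cruz, 1989.

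K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. arXiv:1906.05890, 2019.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010. Extended version arXiv:1009.3896.

M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.

N. Tsilivis, E. Gronich, J. Kempe, and G. Vardi. Flavors of margin: implicit bias of steepest descent in homogeneous neural networks. *JMLR*, 27(104), 2026.

C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

## A Deferred proofs from Section 3

### A.1 Constants

*Proof of Corollary 3.2.* In each case it suffices to check (a), (b) and (c).

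1. Take $\rho=\gamma/(2(1+R))\le1/2$ and $T=1/\rho$. Then $H=e(\rho+\ln2n)\le\ln(26n^3)\le\ln t$, which gives (b) and (c). For (a), put $x=\gamma T=2(1+R)$ and note that
$$K+\ln\frac H\rho\le K+\ln\frac{\ln t}\gamma+\ln x\le\frac x2+\frac xe\le\frac78x .$$

2. Take $\rho=\gamma/16$ and $T=\ln(J)/(7\rho)$. Then $e^KH/\rho=J^{8/7}$, so (a) reads $\frac87\ln J\le2\ln J$. Also $H\le\rho\ln t$, which gives (b). Finally, $\ln t\ge J\ge8/\gamma$, so $T/2\le\ln(t)/\gamma\le\ln^2(t)/8\le\sqrt t$. Together with $e^H\le t^{1/16}$, this gives (c). ∎

**The hypotheses of [U2H] imply those of the corollary.** For part 1, the corrected $R$ satisfies $1+R\ge K+\ln B$, as required. The corrected gradient bounds give $\kappa\le\gamma^3/(8(1+R)^2\ln^2t)$, which suffices because $\ln t\ge2$.

For part 2, let $x=n/\gamma\ge1$ and assume $xK\ge1+\ln x$. Since $\ln2n\le n\ln2$, we have $J\le12.1\,xe^K$, and so $\ln J\le K+2.5+\ln x\le3.5\,xK$. The printed threshold therefore gives $\ln t\ge e^{4xK}\ge J^{8/7}\ge8/\gamma$. The uncorrected bounds (2) then give
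$$\kappa\le\frac\gamma{8\ln^2t}\le\frac{\gamma^2}{64\ln t}.$$

### A.2 Why the corrections are needed

These examples play no role in the proof. In all of them $y_i=\beta_j=1$. Features called *frozen* do not depend on $V$, so $C_1=C_2=0$.

**The time must grow with $n$.** Take $n\ge100$ and frozen features $z_i=(1,0)$ for $i<n$ and $z_n=(-\frac12,1)$. The vector $\bar p=(\frac12,\frac12)$ has $\gamma=\frac14$ and $K=0$. Whenever $u_1\le\frac32$,
$$\frac{\mathrm d}{\mathrm ds}\ln u_1\ge\frac{1.98}{1+e^{3/2}}-0.01>\frac13,$$
so $u_1\ge\frac32$ from time $4$ onward. Meanwhile $u_2(t)\le\frac12e^{2t/n}<\frac34$ for $t\le n/5$. The margin is thus negative for $4\le t\le n/5$, although the printed thresholds are $0$ and $2e$.

Tilting $\bar p$ toward $(0,1)$ gives any $K\le\gamma/(4n)$, with both thresholds still below $20$. The corrected $R$ does not rescue the first threshold, since it is $\mathcal O(\ln\ln n)$ at $t=n/5$.

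**The printed bound on $C_2$ is too weak.** Fix $k\ge1$, set $t=\gamma^{-k}$, and let $\gamma\to0$. Under either definition of $R$, $\Delta=\mathcal O(\ln^2(1/\gamma))$ when $K=0$. Take $n=2$, $\bar p=u(0)$, a scalar $V$ starting at $0$, and $m\ge\gamma^{-2}$ identical features
$$z_{1j}=\gamma+cV,\qquad z_{2j}=\gamma-cV/2,\qquad c=\frac{\sqrt\gamma}{2\Delta},$$
clipped to $[0,1]$. Then (2) holds.

While $s\le\gamma^{-1/2}$ and $0\le cV<2\gamma$, all features lie in $[0,3\gamma]$, so $U=1+o(1)$ and $q_i=\frac14+o(1)$. Hence $\dot V=cU(q_1-q_2/2)\ge c/9$, and $cV$ reaches $2\gamma$ by time $72\Delta^2<\gamma^{-1/2}$. Beyond that point $\dot V\ge0$, so $f_2=0$ forever.

**The choice $R=K$ is too small.** Let $\gamma\to0$ and $\eta=\gamma^{7/8}$. Take frozen features $z_1=(\eta,\gamma)$ and $z_2=(\gamma/4,\gamma)$, with $\bar p=(0,1)$ and $K=\ln2$. Always $\frac{\mathrm d}{\mathrm ds}\ln u_2\le2\gamma$. While $u_1\le1/\eta$ and $u_2\le1$, also $\frac{\mathrm d}{\mathrm ds}\ln u_1\ge\eta/9$. So $u_1$ reaches $1/\eta$ in time $o(1/\gamma)$, with $u_2$ still at most $1$. The ratio $u_1/u_2^{1/4}$ is nondecreasing by Lemma 3.3, so afterwards $u_1\ge u_2^{1/4}/\eta$.

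Margin $\gamma/(4(1+\ln2))$ on the second example requires $u_2\ge u_1/20$, and hence $x:=\gamma u_2=\Omega(\gamma^{-1/6})$. But $f_i\ge x$ gives $\dot x\le2xe^{-x}\le2e^{-x/2}$, so $x\le2\ln(t+2)$. That margin therefore fails from time $1/\gamma$ until time $\exp(\Omega(\gamma^{-1/6}))$.

**A bound on $\gamma$ is needed.** Take $n=1$, $m=100$, the frozen feature vector $z_1=(\gamma,0,\dots,0)$, and $\bar p=(1,0,\dots,0)$. As $\gamma\to\infty$, the printed thresholds tend to $0$ and $2e$, while $0\le\frac{\mathrm d}{\mathrm ds}\ln u_1\le2\gamma e^{-\gamma/100}\to0$. At $t=10$ the margin is $(1+o(1))\gamma/200$, below both claims.

## B Deferred proofs from Section 4

Two published results are used.

- **Caps** (Ball, 1997, Lemma 2.3). A cap of Euclidean radius $\epsilon\le2$ in $S^{d-1}$ has uniform measure at least $\frac12(\epsilon/2)^{d-1}$.
- **Margins** (Srebro et al., 2010, Theorem 5). Consider a class of functions bounded by $1$, with worst-case Rademacher complexity $\mathcal R_n$, and let $0<\rho\le1$. With probability at least $1-\delta$, every $g$ in the class with $\min_iy_ig(x_i)\ge\rho$ has test error
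$$\mathcal O\Big(\frac{\mathcal R_n^2\ln^3(2n)}{\rho^2}+\frac{\ln(\ln(4/\rho)/\delta)}n\Big).$$

**Lemma B.1.** *If $m\ge16D\ln(D/\delta)$, then with probability at least $1-\delta/2$ there is a probability vector $\bar p$ with $\|\bar p\|_\infty\le2D/m$ and $\min_i\langle\bar p,z_i(0)\rangle\ge\gamma/2$.*

*Proof.* Choose a maximal set $N\subset S^{d-1}$ with pairwise distances greater than $\gamma/4$. Its caps of radius $\gamma/8$ are disjoint, so $\{\pm1\}\times N$ has at most $4(16/\gamma)^{d-1}\le D^2/4$ elements.

Say that neuron $j$ *matches* $(\beta,v)\in\{\pm1\}\times N$ if $\beta_j=\beta$ and $\|v_j(0)-v\|\le\gamma/4$. This has probability at least $1/D$. By the Chernoff and union bounds, every pair has at least $m/(2D)$ matches, except with probability $\frac14D^2e^{-m/(8D)}\le\delta/2$.

By weak compactness, some $\nu$ attains the margin $\gamma$. Move its mass to nearest points of $N$, keeping signs, and then divide the mass of each pair equally among its matches. Each neuron receives at most $2D/m$. All mass travels a distance at most $\gamma/2$, and $v\mapsto\sigma(\langle v,x\rangle)$ is $1$-Lipschitz, so the margin drops by at most $\gamma/2$. ∎

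*Proof of Theorem 4.1.* The feature $F_j$ depends only on $v_j$, so $C_2=0$. Its gradient is orthogonal to $v_j$, so $\|v_j\|=1$ at all times. That gradient is then $\sigma'\cdot(I-v_jv_j^{\mathsf T})x$ with $\sigma'\in[0,1]$, so $C_1\le1$.

The vector from Lemma B.1 thus has $K\le\ln2D$ and $\kappa\le2D/m$. Apply Theorem 3.1 at time $t_0$, with $\gamma/2$ in place of $\gamma$. Condition (a) holds because
$$K+\ln\frac H\rho\le\frac38\gamma T+\rho T\le\frac7{16}\gamma T,$$
and (b) and (c) hold by the choices of $m_0$ and $t_0$. This proves the margin bound.

The function $h/U$ has margin at least $\rho$ and lies in the symmetric convex hull of $\{\sigma(\langle v,\cdot\rangle):\|v\|=1\}$. By the contraction inequality, this class has $\mathcal R_n\le2/\sqrt n$. The quoted margin bound, with failure probability $\delta/2$, finishes the proof. ∎

**The earlier-time guarantee.** Let $d\ge2$, $\gamma\le1/2$, $\alpha=d\ln(1/\gamma)$ and $\rho=\gamma/(16\alpha)$. Then $\ln(2D/\rho)\le4\alpha+\ln(16\alpha)\le6.3\alpha$, and so
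$$\rho T\le1.05+\frac{\ln\ln3n}{6\alpha},\qquad H\le3(\ln3n)^{1+1/(6\alpha)}.$$
In particular, $t_0\le(3n)^4/\rho$ whenever $\ln3n\le\gamma^{-d}$.

With $\Lambda=\ln(2n/(\delta\gamma))$, the width in [U2H, Theorem 4.1] is the larger of
$$m_1=2^{10}d^2\ln^2(tn)/\gamma^8\qquad\text{and}\qquad m_2=64D^2\Lambda^2.$$
The first term of $m_0$ is at most $16D(D+\Lambda)\le m_2$. The second is $W=2^{12}DH\alpha^2/\gamma^3$.

- If $d\ge5$, then $H\le3\Lambda^2$ and $\ln^2(1/\gamma)\le1/\gamma$ give $W/m_2\le48d^2/8^{d-1}<1$. The printed width suffices for all $t\ge t_0$.
- If $d\le4$, then $\Lambda\ge\ln(1/\gamma)$ and $\gamma\ln(1/\gamma)\le1/e$ give $W/\sqrt{m_1m_2}\le24H/\ln t$. Since $t_0\ge e^H$, the printed width suffices for all $t\ge t_0^{24}$.

**The time must depend on $n$ here too.** Let $(x,y)=\pm(e_1,1)$, with the negative point having probability $n^{-1/2}$. Then $\gamma=1/2$. With probability tending to one, negative examples form a fraction $\epsilon\in(0,2n^{-1/2}]$ of the sample.

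Their common value $f_-$ involves only neurons with $\langle v_j,e_1\rangle<0$, and these receive no gradient from positive examples. Hence $|\dot f_-|\le\epsilon(2U+U^2)$. Also $|\ln U(s)|\le2s$, and $f_-(0)$ has mean zero and variance at most $1/m$. At any fixed time, the margin is therefore at most $o(1)$ in probability as $m,n\to\infty$.

**The parity margin.** Let $\xi$ have independent uniform signs on the $k$ relevant coordinates and zeros elsewhere. Take $v=\xi/\sqrt k$, and let $\beta$ be the product of those signs times $(-1)^{k/2-1}$. Substituting $\xi_j\mapsto\xi_j\operatorname{sgn}(x_j)$ shows that every $x$ has margin
$$\frac{(-1)^{k/2-1}}{2^k\sqrt{kd}}\sum_{l=0}^k(-1)^l\binom kl\sigma(k-2l)=\frac{2^{1-k}}{\sqrt{kd}}\binom{k-2}{k/2-1}\ge\frac1{k\sqrt{8d}}.$$
The equality holds because the second forward difference of $l\mapsto\sigma(k-2l)$ is $2$ at $l=k/2-1$ and zero elsewhere. The inequality is $\binom{2r}r\ge4^r/\sqrt{4r+4}$ with $r=k/2-1$.
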